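# The Blackwell Frontier of Inferentially-Private Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal about a state can leak a secret that is correlated with that state. We study signals that are $\varepsilon$-inferentially private about the secret and Blackwell optimal about the state, for a known prior, $n$ secret values, $m$ state values and $\varepsilon>0$. For binary states, Wang, Zheng, Lin, Fanti and Wu found necessary conditions for optimality, showed that $3n+1$ signals suffice, and solved the case $n=2$ in closed form. We give a necessary and sufficient condition for all finite $n$ and $m$. It implies that the worst-case number of distinct posteriors in an optimal structure is exactly $3n-1$ when $m=2$ and $n\ge3$, and is $\Theta(n^{m-1})$ for every fixed $m$. For binary states, we also give a closed-form Blackwell-optimal mechanism for every $n$, determine which priors admit a universally optimal mechanism, and maximize any continuous convex utility with one linear program of size polynomial in $n$.

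## 1 Introduction

A public statement often reveals more than its subject. A lender that certifies an applicant as creditworthy, for example, also changes beliefs about the applicant's health. Inferential privacy [2] limits this effect: no observation may multiply the odds between two secret values by more than $e^\varepsilon$. *Which signals are as informative as this constraint allows? How many outputs do they need? Can they be written down explicitly?*

We consider a state $Y$ with $m$ values and a secret $S$ with $n$ values, drawn from a known prior. A data holder observes both and releases a signal $T$. A private signal is *Blackwell optimal* if no private signal is strictly more informative about $Y$.

Wang et al. [1] studied this problem for $m=2$. They derived necessary geometric conditions for optimality and deduced that $3n+1$ signals suffice. For $n=2$ they found a closed-form mechanism that is best for every decision maker. For larger $n$ they optimized a given utility through exponentially many linear programs, and they left open a sufficient condition, a closed form and a more efficient method.

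Our main results hold for every $\varepsilon>0$.

1. **Exact characterization of Blackwell-optimal solutions.** For all finite $n$ and $m$, a private structure is optimal if and only if one matrix of prices supports all of its signals (Theorem 4.1). For a finite structure with rational data, this can be tested in polynomial time. When $m=2$, all optimal structures lie in an explicit family with $n-1$ parameters (Theorem 4.2).

2. **Tight bounds on the number of signals.** After signals with equal posteriors are merged, the largest number of signals in an optimal structure is exactly $3n-1$ for $m=2$ and $n\ge 3$. It is $\Theta(n^{m-1})$ for every fixed $m$ (Theorem 4.3).

3. **Closed-form solution for any number of secrets (binary states).** We give an explicit Blackwell-optimal mechanism with at most $2n$ signals (Theorem 5.1). A mechanism that is best for every decision maker exists if and only if releasing $Y$ is already private or $\mathbb P(Y=1\mid S=s)$ takes at most two values (Theorem 5.2).

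4. **Efficient design for a given utility.** For $m=2$, one linear program with $O(n^3)$ variables maximizes any continuous convex utility. A maximizer needs at most $2n$ signals, and this is tight (Theorem 6.1). For fixed $m$, rational data and a utility that can be evaluated exactly in polynomial time, a maximizer can be computed in polynomial time (Theorem 6.2).

**Related work.** He, Sandomirskiy and Tamuz [3] and Strack and Yang [4] treat perfect privacy, $\varepsilon=0$. Xu and Zhao [5, 6] characterize Blackwell frontiers under inferential privacy and more general constraints. They rank signals by information about a variable that determines the secret, which here would be the pair $(S,Y)$. We rank signals by information about $Y$ alone, as in [1], and this gives a different frontier.

In local differential privacy, the mechanism sees only the protected variable. For that model, Kairouz, Oh and Viswanath [7] introduced the two-level decomposition that Lemma 3.1 adapts. Ravi [8] uses dual prices to describe the channels that maximize a given utility, and approximates the optimum in polynomial time for a fixed number of hypotheses. Our Theorem 6.2 follows the approach of [8] and of Altschuler and Boix-Adserà [9], which solves an exponentially large program through a low-dimensional search for violated dual constraints.

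**Relation to Wang et al. [1].** The conditions in [1] come from improvements that involve one or two signals. Prices account for improvements that involve all signals together, which is why they give a sufficient condition. Sufficiency also lets us construct optimal structures with many signals, and so prove lower bounds. Our Theorem 4.3 sharpens Theorem 4.1 of [1] and extends it to non-binary states. Our Theorems 5.1 and 5.2 contain Theorem 5.1 of [1] as the case $n=2$. Our proofs do not use the results of [1].

## 2 Problem Formulation

The secret takes values in $\{1,\dots,n\}$ and the state in a set $\mathcal Y$ of size $m$, where $n,m\ge2$. The prior is given by
$$p_s=\mathbb P(S=s)>0,\qquad q_{sy}=\mathbb P(Y=y\mid S=s)\ge 0.$$
An *information structure* is a joint law of $(S,Y,T)$ with this prior. The signal $T$ may take values in any standard Borel space. We fix $\varepsilon>0$ and write $\lambda=e^\varepsilon$.

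### 2.1 Privacy Metric

**Definition 2.1 (Inferential privacy [1, 2]).** A structure is $\varepsilon$-inferentially private (IP), or simply *private*, if
$$\mathbb P(T\in E\mid S=s)\le\lambda\,\mathbb P(T\in E\mid S=s')$$
for all $s,s'$ and all measurable $E$.

### 2.2 Informativeness and Utility

The word *posterior* always refers to $\pi_T=\mathbb P(Y\in\cdot\mid T)$. A *utility* is a continuous convex function $u$ of the posterior.

**Definition 2.2.** $T'$ *dominates* $T$ if some Markov kernel applied to $T'$ reproduces the joint law of $(Y,T)$. Two structures are *equivalent* if each dominates the other. A private structure is *(Blackwell) optimal* if every private structure that dominates it is equivalent to it. It is *universally optimal* if it dominates every private structure.

By Blackwell's theorem [10], $T'$ dominates $T$ if and only if $\mathbb E\,u(\pi_{T'})\ge\mathbb E\,u(\pi_T)$ for every utility $u$, and they are equivalent if and only if their posteriors have the same law. By the equality case of Jensen's inequality, domination without equivalence strictly increases $\mathbb E\|\pi_T\|_2^2$.

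A structure is *reduced* if it has finitely many signals and their posteriors are distinct. If a structure has finitely many posteriors, merging the signals with equal posteriors gives its *reduction*. This preserves privacy and the equivalence class, and no equivalent structure has fewer signals.

## 3 Geometric Representation of Information Structures

Following [1], we view a finite structure as a grid with a row for each secret and a column for each signal. The *column* of signal $t$ is the $n\times m$ matrix
$$v^t_{sy}=\mathbb P(T=t,\ Y=y\mid S=s).$$
Row $s$ of a column $v$ has *width* $x_s(v)=\sum_yv_{sy}$. It has *color* $y$ if all its mass is on $y$. Put $L(v)=\min_sx_s(v)$ and
$$\mathcal K=\{v\ge0:\ x_s(v)\le\lambda x_{s'}(v)\text{ for all }s,s'\}.$$
A finite private structure is exactly a finite family of nonzero elements of the convex cone $\mathcal K$ with sum $q$.

Define $(\Pi v)_y=\sum_sp_sv_{sy}$. The posterior of a column is $\pi(v)=\Pi v/\|\Pi v\|_1$. The column is *revealing* if its posterior is a point mass $\delta_y$.

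A *pattern* is a matrix with exactly one nonzero entry in each row, equal to $1$ (a *narrow* row) or $\lambda$ (a *wide* row). The set $\mathcal E$ of patterns is contained in $\mathcal K$.

**Lemma 3.1.**

(a) Every element of $\mathcal K$ is a nonnegative combination of patterns.

(b) Every private structure is dominated by a finite one whose columns are multiples of patterns.

(c) Every private structure is dominated by an optimal one.

See Appendix A for the proof. By (b), optimality need only be tested against finite structures, and every optimal structure has a reduction. It therefore suffices to characterize finite optimal structures.

## 4 Exact Characterization of IP Blackwell-Optimal Solutions

We first characterize optimality by prices. We then specialize to binary states, and finally count signals.

### 4.1 Price characterization

Fix a real $n\times m$ matrix $\alpha$ of *prices*. Think of $r\in\mathbb R^{\mathcal Y}$ as the rewards of an action in the different states. Define the *surplus* of row $s$ and the total surplus by
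$$g_s(r)=\max_y\,(r_y-\alpha_{sy}),\qquad \Phi(r)=\sum_sp_s\max\{g_s(r),\lambda g_s(r)\}.$$
The function $\Phi$ is continuous and nondecreasing. It increases strictly when all coordinates of $r$ increase strictly. Each line parallel to $\mathbf 1=(1,\dots,1)$ meets the surface $\Phi=0$ exactly once.

**Definition 4.1.** A point $r$ is *regular* if:

- $\Phi(r)=0$;
- for each $s$, the maximum in $g_s(r)$ is attained at a unique state $y_s(r)$;
- either all $g_s(r)$ are nonzero or all $y_s(r)$ are equal.

A nonzero $v\in\mathcal K$ *fits* a regular point $r$ if each row $s$ has color $y_s(r)$, has width $L(v)$ when $g_s(r)<0$, and has width $\lambda L(v)$ when $g_s(r)>0$.

For regular $r$, let $e(r)$ be the pattern with colors $y_s(r)$ whose wide rows are those with $g_s(r)>0$. We also write
$$\langle\alpha,v\rangle=\sum_{s,y}p_s\alpha_{sy}v_{sy},\qquad D_r(v)=r\cdot\Pi v-\langle\alpha,v\rangle.$$
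Maximizing row by row shows that $\Phi(r)=\max_{e\in\mathcal E}D_r(e)$.

**Lemma 4.1.** Let $r$ and $r'$ be regular.

(a) Every nonzero $v\in\mathcal K$ has $D_r(v)\le0$, with equality if and only if $v$ fits $r$.

(b) The pattern $e(r)$ fits $r$, and all columns that fit $r$ have its posterior. If $e(r)$ is not revealing, these columns are multiples of $e(r)$, and $e(r)$ has both wide and narrow rows.

(c) If $e(r)$ and $e(r')$ have the same posterior, then $e(r')$ fits $r$.

See Appendix B for the proof.

**Theorem 4.1.** A finite private structure is Blackwell optimal if and only if there is a price matrix $\alpha$ for which every column fits a regular point.

*Proof.* **Sufficiency.** Suppose that each column $v^t$ fits a regular point $r^t$. Let $(\hat v^k)$ be a finite private structure that dominates it, so that $\Pi v^t=\sum_kG(t|k)\Pi\hat v^k$ for a kernel $G$. Both families of columns sum to $q$. Hence
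$$\sum_{t,k}G(t|k)D_{r^t}(\hat v^k)=\sum_tr^t\cdot\Pi v^t-\langle\alpha,q\rangle=\sum_tD_{r^t}(v^t)=0.\tag{1}$$
By Lemma 4.1(a), $\hat v^k$ fits $r^t$ whenever $G(t|k)>0$. By Lemma 4.1(b), it then has the posterior of $v^t$. The two structures are therefore equivalent.

**Necessity.** Suppose that $(v^t)$ is optimal. Let $d_{te}=1$ if $\pi(e)\ne\pi(v^t)$, and $d_{te}=0$ otherwise. Consider the program
$$\max_{z\ge0}\ \sum_{t,e}d_{te}z_{te}\quad\text{subject to}\quad\sum_{t,e}z_{te}\,e=q,\qquad\sum_ez_{te}\,\Pi e=\Pi v^t\ \text{ for all }t.$$
It is feasible by Lemma 3.1(a). A feasible $z$ defines a private structure with signals $(t,e)$ that dominates the given one. A positive objective would strictly increase $\mathbb E\|\pi_T\|_2^2$, so the optimal value is $0$.

Linear programming duality now gives $\alpha$ and points $r^t$ with
$$D_{r^t}(e)\le-d_{te}\ \text{ for all }t,e,\qquad\sum_tD_{r^t}(v^t)=0.$$
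Each $v^t$ is a nonzero nonnegative combination of patterns. It follows that $D_{r^t}(v^t)=0$ and $\Phi(r^t)=0$ for every $t$. Moreover, every pattern that maximizes $D_{r^t}$ has posterior $\pi(v^t)$.

If some row had two maximizing states at $r^t$, there would be two maximizing patterns that differ only in the color of that row. Their posteriors would differ, which is impossible. If $g_s(r^t)=0$, there are two maximizing patterns that differ only in the width of row $s$. Their images under $\Pi$ differ by $(\lambda-1)p_s\delta_{y_s(r^t)}$, so their posteriors agree only if all rows have the same color. Thus $r^t$ is regular, and $v^t$ fits it by Lemma 4.1(a). ∎

**Corollary 4.1.**

(a) Given rational $p$, $\lambda$ and a finite private structure with rational entries, optimality can be decided in polynomial time, with $n$ and $m$ part of the input.

(b) Two equivalent reduced optimal structures have the same columns.

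*Proof.* (a) Reject unless every row $s$ of every column $v^t$ has a single color $y_{ts}$. Treat $\alpha$ and the $r^t$ as unknowns, and put $g_{ts}=r^t_{y_{ts}}-\alpha_{s,y_{ts}}$. The condition of Theorem 4.1 becomes:

- $g_{ts}>r^t_y-\alpha_{sy}$ for $y\ne y_{ts}$;
- $g_{ts}\le0$ if $x_s(v^t)<\lambda L(v^t)$, and $g_{ts}\ge0$ if $x_s(v^t)>L(v^t)$, with strict signs in non-revealing columns;
- $\sum_sp_sx_s(v^t)g_{ts}=0$ for every $t$.

This linear system is homogeneous, so each strict inequality can be given a margin of $1$.

(b) Index both structures by posterior and apply (1) with the identity kernel. Corresponding columns fit the same point and have the same image under $\Pi$. By Lemma 4.1(b), the non-revealing columns agree. There is at most one revealing column of each color, and it is determined by $\sum_tv^t=q$. ∎

*Remark on proof techniques.* The certificate is analogous to the additive sets of Fishburn, Lagarias, Reeds and Shepp [11], which certify that a set is determined by its projections. The link between such uniqueness questions and privacy is due to [3]. The regions on which all the $y_s(r)$ are constant are cells of a tropical hyperplane arrangement [12]. Inferential privacy subdivides them further by the signs of the surpluses.

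### 4.2 Window characterization for binary states

When $m=2$ we take $\mathcal Y=\{0,1\}$, write $q_s=q_{s1}$, and order the secrets so that $q_1\le\dots\le q_n$. A row of a pattern is in one of four *phases*:

| Phase | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Color | 1 | 1 | 0 | 0 |
| Width | $\lambda$ | 1 | 1 | $\lambda$ |

The curve $\Phi=0$ is parametrized by $\sigma=r_0-r_1$.

**Lemma 4.2.** Along this curve, $r_0$ is nondecreasing and $r_1$ is nonincreasing in $\sigma$. Along its regular points, the phase of each row of $e(r)$ is nondecreasing.

*Proof.* If $\sigma$ increased and $r_0$ decreased, both coordinates would decrease, and so would $\Phi$. The argument for $r_1$ is symmetric. Row $s$ changes from color $1$ to color $0$ at $\sigma=\alpha_{s0}-\alpha_{s1}$. Its surplus is nonincreasing before that point and nondecreasing after it. ∎

Each row thus has one narrow stretch, which we call its window.

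**Definition 4.2 (Window mechanism).** For $b\in\mathbb R^n$, put
$$w=1-\lambda b_n,\qquad a_s=q_s-(\lambda-1)b_s,\qquad c_s=b_s+w.$$
Call $b$ *admissible* if $b_1=0$, the sequences $a$ and $b$ are nondecreasing, $b_s\le a_s\le c_s$ for all $s$, and $b_{s+1}\le c_s$ for $s<n$. The window mechanism releases $\tau\in[0,c_n]$, where the law of $(\tau,Y)$ given $S=s$ is as follows:

| Range of $\tau$ | $[0,b_s)$ | $[b_s,a_s)$ | $[a_s,c_s)$ | $[c_s,c_n]$ |
|---|---|---|---|---|
| Value of $Y$ | 1 | 1 | 0 | 0 |
| Density | $\lambda$ | 1 | 1 | $\lambda$ |

We denote its reduction by $W(b)$.

Row $s$ has total mass $\lambda b_n+w=1$, of which $q_s$ has color $1$. All densities are $1$ or $\lambda$, so the mechanism is private.

**Theorem 4.2.** If $m=2$, every reduced optimal structure equals $W(b)$ for some admissible $b$.

See Appendix C for the proof. Theorem 4.1 decides which admissible $b$ are optimal. For $n\ge3$ all $n-1$ parameters can be needed: Appendix D gives a prior for which an open set of parameters yields pairwise inequivalent optimal structures.

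### 4.3 Cardinality of the Output Signal Set

Fix $p$ and $\varepsilon>0$. Let $N(n,m)$ be the largest number of signals in a reduced optimal structure, over all $q$.

**Theorem 4.3.**

(a) For all $n,m\ge2$,
$$\binom{n+m-1}{m-1}\le N(n,m)\le m\binom{2n+m-2}{m-1}.$$

(b) For all $n\ge3$, $N(n,2)=3n-1$.

*Proof.* The constructions for the lower bounds are in Appendix D. For the upper bounds, take a reduced optimal structure, with prices $\alpha$ and points $r^t$ from Theorem 4.1. The patterns $e(r^t)$ have distinct posteriors.

(a) For regular $r$, let $k_s(r)=2$ if $g_s(r)>0$ and $k_s(r)=1$ otherwise. Put
$$f(r)=\sum_sk_s(r)\,\delta_{y_s(r)},\qquad C(r)=\sum_sk_s(r)\,\alpha_{s,y_s(r)}.$$
Some surplus is nonpositive, so the coordinates of $f(r)$ sum to at most $2n-1$. Let $r$ and $r'$ belong to different signals. We claim that $f(r')-f(r)$ is not a multiple of $\mathbf 1$.

Suppose first that $f(r')=f(r)$. The pair $(k_s(r),y_s(r))$ maximizes $k(r_y-\alpha_{sy})$ over $k\in\{1,2\}$ and $y\in\mathcal Y$. Summing over $s$ gives
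$$f(r)\cdot r-C(r)\ge f(r')\cdot r-C(r').$$
Hence $C(r)\le C(r')$, and by symmetry equality holds. So each $(k_s(r'),y_s(r'))$ is also a maximizer at $r$. By regularity, the colors of $e(r)$ and $e(r')$ agree, and the widths agree unless all colors are equal. In both cases the posteriors agree, a contradiction.

Suppose next that $f(r')-f(r)$ is a positive multiple of $\mathbf 1$; the negative case is symmetric. The set $A=\{y:r'_y\le r_y\}$ is nonempty because $\Phi(r')=\Phi(r)$. If $y_s(r')\in A$, then $g_s(r')\le g_s(r)$, so $k_s(r')\le k_s(r)$. Also $y_s(r)\in A$, since otherwise $g_s(r')>g_s(r)$. Therefore $\sum_{y\in A}f_y(r')\le\sum_{y\in A}f_y(r)$, again a contradiction.

It follows that the vectors $f(r^t)-(\min_yf_y(r^t))\mathbf 1$ are distinct. Each is a nonnegative integer vector with a zero coordinate and with sum at most $2n-1$. There are at most $m\binom{2n+m-2}{m-1}$ such vectors.

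(b) Order the signals by $\sigma$. By Lemma 4.2, the sum of the $n$ phases of $e(r^t)$ increases strictly. Each $e(r^t)$ has a narrow row, so this sum lies in $\{1,\dots,3n-1\}$. ∎

## 5 Mechanism Design with Binary State

Throughout this section, $m=2$ and $n$ is arbitrary.

### 5.1 Step 1: Determine a Blackwell-optimal solution

Define
$$\beta=\min\Big\{\frac{q_n-q_1}{\lambda-1},\ \frac{q_n}{\lambda},\ \frac{1-q_1}{\lambda},\ \frac1{1+\lambda}\Big\},$$
$$b^+_s=\min\Big\{\frac{q_s-q_1}{\lambda-1},\ \frac{q_s}\lambda,\ \beta\Big\},\qquad b^-_s=\beta-\min\Big\{\frac{q_n-q_s}{\lambda-1},\ \frac{1-q_s}\lambda,\ \beta\Big\}.$$

**Theorem 5.1.** For a binary state, every prior and every $\varepsilon>0$, the vectors $b^+$ and $b^-$ are admissible. The structures $W(b^+)$ and $W(b^-)$ are Blackwell optimal, and each has at most $2n$ signals.

See Appendix E for the proof. Informally, $b^+$ gives priority to strong evidence for $Y=1$, and $b^-$ to strong evidence for $Y=0$. For $n=2$ they coincide, and the four terms of $\beta$ give the four cases in Theorem 5.1 of [1].

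For example, take $\lambda=2$ and $(q_1,q_2,q_3)=(0,\frac12,1)$. Then $b^+=(0,\frac14,\frac13)$ and $b^-=(0,\frac1{12},\frac13)$. The table shows the widths in $W(b^+)$, with color $1$ in bold.

| | $t_1$ | $t_2$ | $t_3$ | $t_4$ |
|---|---|---|---|---|
| $s=1$ | 1/4 | 1/12 | 1/2 | 1/6 |
| $s=2$ | **1/2** | 1/12 | 1/4 | 1/6 |
| $s=3$ | **1/2** | **1/6** | **1/4** | **1/12** |

### 5.2 Step 2: Determine the disclosure mechanism

Take $b=b^+$ or $b=b^-$. Given $S=s$, the distribution function of $\tau$ on $[0,c_n]$ is
$$F_s(\tau)=\lambda\tau-(\lambda-1)\min\{(\tau-b_s)_+,\,w\}.$$
The data holder draws $V$ uniformly from $[0,q_s]$ if $Y=1$ and from $[q_s,1]$ if $Y=0$, and releases $F_s^{-1}(V)$. This rule does not depend on $p$. Releasing $V$ itself is the perfectly private quantile signal of [3, 4].

### 5.3 When one mechanism serves every decision maker

For $n=2$, the optimal mechanism of [1] is universally optimal. The next theorem determines how far this extends.

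**Theorem 5.2.** For a binary state and $\varepsilon>0$, a universally optimal structure exists if and only if at least one of the following holds:

(i) releasing $Y$ is private, that is, $q_n\le\lambda q_1$ and $1-q_1\le\lambda(1-q_n)$;

(ii) the numbers $q_s$ take at most two values.

When one exists, $W(b^+)$ is universally optimal.

See Appendix F for the proof. For all other priors, the best mechanism depends on the utility.

## 6 Mechanism Design for a Given Utility

Put $U(\xi)=\|\xi\|_1\,u(\xi/\|\xi\|_1)$, a convex function of nonzero $\xi\ge0$. By Lemma 3.1, the largest expected utility of a private structure is
$$\max_{z\ge0}\ \sum_{e\in\mathcal E}z_e\,U(\Pi e)\quad\text{subject to}\quad\sum_{e\in\mathcal E}z_e\,e=q.\tag{2}$$
This program has $(2m)^n$ variables. When $u$ comes from an explicit list of actions, the standard device of one signal per action already gives a small program. The results below do not need such a list.

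**Theorem 6.1.** Let $m=2$. For every utility, the value of (2) is unchanged if we keep only the $\binom{n+3}3$ patterns whose phases are nonincreasing in $s$. Some maximizer has at most $2n$ signals. For every $n\ge2$, $p$ and $\varepsilon>0$, there are $q$ and a utility for which every maximizer has at least $2n$ signals.

*Proof.* By Lemma 3.1(c), some maximizer is Blackwell optimal. By Theorem 4.2, it is equivalent to a window mechanism. At a point $\tau<c_n$, the phase of row $s$ is the number of terms among $b_s,a_s,c_s$ that are at most $\tau$. This is nonincreasing in $s$, which proves the first claim. The program has $2n$ equations, so a basic solution has at most $2n$ nonzero variables. The matching example is in Appendix G. ∎

**Theorem 6.2.** Fix $m$. Let $p$, $q$ and $\lambda$ be rational, and let $u$ take rational values, computable in polynomial time, at rational posteriors. Then one can compute in polynomial time a Blackwell-optimal structure that maximizes expected utility and has at most $nm$ signals.

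*Proof.* The dual of (2) minimizes $\langle\alpha,q\rangle$ subject to $\langle\alpha,e\rangle\ge U(\Pi e)$ for all patterns $e$. Each constraint has polynomial encoding length. Given a polynomial-time procedure that finds a violated constraint, the ellipsoid method solves this dual and returns a basic optimal solution of (2) in polynomial time [13, Theorem 6.4.9 and Lemma 6.5.15].

To find a violated constraint, we maximize $U(\Pi e)-\langle\alpha,e\rangle$. This is a convex function of $(\Pi e,\langle\alpha,e\rangle)\in\mathbb R^{m+1}$. That point ranges over $X_1+\dots+X_n$, where
$$X_s=\{p_sk\,(\delta_y,\alpha_{sy}):\ y\in\mathcal Y,\ k\in\{1,\lambda\}\}.$$
The maximum is attained at a vertex of the convex hull of this sum.

Each vertex is the unique maximizer of an open set of linear functionals. One of these avoids the $n\binom{2m}2$ hyperplanes on which two points of the same $X_s$ tie. It selects one point of each $X_s$, and the selection depends only on its cell in the hyperplane arrangement. For fixed $m$ there are polynomially many cells. They can be listed by inserting the hyperplanes one at a time and testing each existing cell by linear programming. Checking one pattern per cell gives the required procedure.

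Finally, the objective values of basic solutions have polynomial encoding length. So distinct values differ by more than some computable $\gamma>0$ of polynomial encoding length. Run the algorithm with $u+\gamma\|\cdot\|_2^2$. Since $0\le\mathbb E\|\pi_T\|_2^2\le1$, the output also maximizes $u$. It is Blackwell optimal because strict domination would increase the perturbed objective. ∎

## 7 Conclusion

For finite secrets and states, Blackwell optimality under inferential privacy is equivalent to the existence of supporting prices. This gives the exact worst-case number of signals for binary states and its order of growth for every fixed number of states. For binary states, two optimal mechanisms have closed forms, and a universally optimal one exists exactly in the two cases of Theorem 5.2.

For $m\ge3$, we have not determined the leading constant of $N(n,m)$ or a closed-form optimal mechanism. Our results also assume that the prior is known.

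# Appendix

## A Proof of Lemma 3.1

(a) Given a nonzero $v\in\mathcal K$, draw a pattern with independent rows. Row $s$ has color $y$ with probability $v_{sy}/x_s(v)$. Independently, it is wide with probability $(x_s(v)/L(v)-1)/(\lambda-1)$. The mean of this pattern is $v/L(v)$. Thus $v=\sum_ez_e(v)e$, with coefficients that are nonnegative and measurable in $v$.

(b) Let $\mu$ be the law of $T$, and let $t\mapsto v^t_{sy}$ be the density of $\mathbb P(T\in\cdot,\,Y=y\mid S=s)$ with respect to $\mu$. Privacy gives $v^t\in\mathcal K$ almost everywhere. Put $Z_e=\int z_e(v^t)\,\mu(dt)$. The nonzero matrices $Z_ee$ sum to $q$, so they form a private structure. The kernel $e\mapsto z_e(v^t)\mu(dt)/Z_e$ turns it into the original one.

(c) The vectors $z\ge0$ with $\sum_ez_ee=q$ form a compact set, on which every expected utility is linear. Those that dominate the given structure form a closed subset, which is nonempty by (b). Choose one that maximizes $\mathbb E\|\pi_T\|_2^2$ on this subset. If a private structure strictly dominated it, (b) would give an element of the subset with a larger value. ∎

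## B Proof of Lemma 4.1

(a) Since $L(v)\le x_s(v)\le\lambda L(v)$,
$$D_r(v)\le\sum_sp_sx_s(v)g_s(r)\le L(v)\Phi(r)=0.$$
The first inequality is tight exactly when each row has color $y_s(r)$. The second is tight exactly when the widths are as in Definition 4.1.

(b) Since $\Phi(r)=0$, some surplus is nonpositive. So $L(e(r))=1$ and $e(r)$ fits $r$. If all colors are equal, every fitting column reveals that color. Otherwise all surpluses are nonzero, so both signs occur and every fitting column $v$ equals $L(v)e(r)$.

(c) Scale $e(r)$ and $e(r')$ to columns $v$ and $v'$ with $\Pi v=\Pi v'$. Then
$$D_r(v')+D_{r'}(v)=D_r(v)+D_{r'}(v')=0.$$
By (a), both terms on the left vanish, so $v'$ fits $r$. ∎

## C Proof of Theorem 4.2

Take prices and points $r^t$ from Theorem 4.1, and order the signals by $\sigma$. A signal that reveals $1$ comes first, and one that reveals $0$ comes last.

**Laying out the signals.** Place consecutive intervals of lengths $L(v^t)$ on a segment $[0,\Lambda]$. In the interval of $t$, give row $s$ its color in $v^t$. Give it density $\lambda$ on a part of length $(x_s(v^t)-L(v^t))/(\lambda-1)$, and density $1$ elsewhere. Put that part at the left end for color $1$ and at the right end for color $0$.

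In a non-revealing signal, the part is empty or is the whole interval. Hence the reduction of this layout is the given structure. Since $v^t$ fits $r^t$, within the interval of $t$ we have
$$\text{density }1\text{ in row }s\ \Rightarrow\ g_s(r^t)\le0,\qquad\text{density }\lambda\text{ in row }s\ \Rightarrow\ g_s(r^t)\ge0.\tag{3}$$

Each row passes through the four phases in order. On non-revealing signals this is Lemma 4.2. In a signal that reveals $1$, a row reaches density $1$ only if it has phase $1$ in $e(r^t)$, and then it never has phase $0$ later. The signal that reveals $0$ is symmetric.

So row $s$ has transition points $0\le b_s\le a_s\le c_s\le\Lambda$. Its masses give
$$q_s=a_s+(\lambda-1)b_s,\qquad1=\lambda\Lambda-(\lambda-1)(c_s-b_s).\tag{4}$$
In particular, $c_s-b_s$ equals a constant $w$.

**Ordering the windows.** Suppose that $b_s<b_{s'}$ and $a_{s'}<a_s$. Then
$$b_s<b_{s'}\le a_{s'}<a_s\le c_s<c_{s'}.$$
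On $(b_s,b_{s'})$ both rows have color $1$, row $s$ is narrow and row $s'$ is wide. By (3), $\alpha_{s'1}\le\alpha_{s1}$. On $(c_s,c_{s'})$ both have color $0$, row $s$ is wide and row $s'$ is narrow, so $\alpha_{s0}\le\alpha_{s'0}$. On $(a_{s'},a_s)$ row $s$ has color $1$ and row $s'$ has color $0$. This requires $\alpha_{s'0}-\alpha_{s'1}<\alpha_{s0}-\alpha_{s1}$, a contradiction.

Thus no two rows are ordered oppositely by $a$ and $b$. Since $q_s$ is nondecreasing, (4) shows that $a$ and $b$ are nondecreasing.

In each signal's interval some row has density $1$ throughout, so the windows $[b_s,c_s]$ cover $[0,\Lambda]$. Therefore $b_1=0$, $c_n=\Lambda$ and $b_{s+1}\le c_s$. Finally, (4) gives $w=1-\lambda b_n$. ∎

## D Proof of the lower bounds in Theorem 4.3

### D.1 General states

Take $\mathcal Y=\{0,\dots,m-1\}$ and $\alpha_{sy}=-sy$. There are $\binom{n+m-1}{m-1}$ nondecreasing maps $\chi:\{1,\dots,n\}\to\mathcal Y$. We find a regular point with colors $\chi$ for each of them.

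Choose $r$ with
$$r_{y-1}-r_y=|\{s:\chi(s)<y\}|+\tfrac12\qquad(1\le y<m).$$
Then $r_y+sy$ increases strictly up to $y=\chi(s)$ and decreases strictly afterwards. So $y_s(r)=\chi(s)$ uniquely. Shift $r$ along $\mathbf 1$ until $\Phi(r)=0$. If $\chi$ is constant, this point is regular.

Otherwise, near this point $\Phi(r)=\sum_y\phi_y(r_y)$. The sum runs over the image of $\chi$, which has at least two elements, and each $\phi_y$ is an increasing homeomorphism of $\mathbb R$. In the coordinates $\phi_y(r_y)$, the surface is a hyperplane, and each equation $g_s(r)=0$ fixes one coordinate. A small move within the hyperplane avoids these finitely many proper affine subspaces and gives a regular point.

At the point for $\chi\equiv0$, all surpluses equal $r_0$ and hence vanish. So every nonzero column in $\mathcal K$ with all rows of color $0$ fits it.

Take the patterns $e(r)$ for all $\chi\not\equiv0$, and let $M_s$ be their total width in row $s$. Add a column of color $0$ with widths $Z-M_s$, where $Z$ is large enough that this column is nonzero and lies in $\mathcal K$. Divide all columns by $Z$, and let $q$ be their sum. Each row of $q$ sums to $1$. The structure is optimal by Theorem 4.1. Its columns have different colorings, so their posteriors are distinct by Lemma 4.1(c). ∎

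### D.2 Binary states

Let $n\ge3$ and $B>\lambda\max\{p_1/p_n,\ p_n/p_1\}$. For $\eta\ge0$, set
$$(\alpha_{s0},\alpha_{s1})=\begin{cases}(-1,B)&s=1,\\(\eta s,-\eta s)&1<s<n,\\(B,-1)&s=n.\end{cases}$$
The point of the curve $\Phi=0$ with parameter $\sigma$ depends continuously on $(\sigma,\eta)$. For $|\sigma|<B+1$, row $1$ has color $0$ and row $n$ has color $1$. In that range $\Phi$ increases strictly in each coordinate, so $r_0$ increases strictly and $r_1$ decreases strictly with $\sigma$.

**The curve for $\eta=0$.** For $\sigma\le-B-1$, the surpluses of row $1$, the middle rows and row $n$ are $r_1-B$, $r_1$ and $r_1+1$. The choice of $B$ forces $0<r_1<B$. At $\sigma=0$ they are $r_0+1$, $r_0$ and $r_0+1$, which forces $-1<r_0=r_1<0$.

Hence $r_1=0$ at some $\sigma_1\in(-B-1,0)$. There the middle rows have surplus $0$ and row $n$ has surplus $1$, so $g_1=r_0+1<0$. It follows that $r_0=-1$ at some $\sigma_2\in(\sigma_1,0)$.

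Symmetrically, $0<r_0<B$ for $\sigma\ge B+1$, and there are $0<\sigma_3<\sigma_4<B+1$ with $r_1=-1$ at $\sigma_3$ and $r_0=0$ at $\sigma_4$.

**The curve for small $\eta>0$.** The strict inequalities persist, and the phases change as follows.

- Row $1$ starts in phase $1$. It advances at $-B-1$ and near $\sigma_2$.
- Row $n$ starts in phase $0$. It advances near $\sigma_3$ and at $B+1$.
- A middle row $s$ starts in phase $0$. It advances when $r_1=-\eta s$, when $\sigma=2\eta s$ and when $r_0=\eta s$. These events occur near $\sigma_1$, $0$ and $\sigma_4$. Within each group they occur in strictly increasing order of $s$.

These $3n-2$ distinct events divide the curve into $3n-1$ open arcs of regular points. The arcs have distinct patterns. The first reveals $1$, the last reveals $0$, and the others are not revealing. By Lemma 4.1, their posteriors are distinct.

**A prior that uses every arc.** Put $b_1=0$ and $c_s=b_s+1$, and choose the remaining numbers so that
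$$0<a_1<b_2<\dots<b_{n-1}<c_1<a_2<\dots<a_{n-1}<b_n<c_2<\dots<c_{n-1}<a_n<c_n.\tag{5}$$
To do so, first pick $0<b_2<\dots<b_{n-1}<1<b_n<1+b_2$, and then place the $a_s$. Divide all these numbers by $1+\lambda b_n$, and then set $q_s=a_s+(\lambda-1)b_s$.

The resulting $b$ is admissible, and (5) is the order of the events on the curve. So the $3n-1$ intervals of the window mechanism carry exactly the patterns of the arcs. By Theorem 4.1, $W(b)$ is optimal, and it has $3n-1$ signals.

With $q$ fixed, small changes of $b_2,\dots,b_n$ preserve (5), and hence optimality. They change the interval lengths but not the posteriors, so they give pairwise inequivalent structures. ∎

## E Proof of Theorem 5.1

Exchange the two states, reverse the order of the secrets, and reflect $\tau$. This replaces $q_s$ by $1-q_{n+1-s}$ and $b_s$ by $b_n-b_{n+1-s}$. It preserves $\beta$ and admissibility, and it exchanges $b^+$ and $b^-$. So it suffices to treat $b=b^+$.

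**Admissibility.** We have $b_1=0$, $b_n=\beta$ and
$$a_s=\max\{q_1,\ q_s/\lambda,\ q_s-(\lambda-1)\beta\}.$$
Both sequences are nondecreasing, $a_1=q_1$, and $b_s\le q_s/\lambda\le a_s$. The last two terms of $\beta$ give $w\ge\max\{q_1,\beta\}$. Hence $b_{s+1}\le w\le c_s$, and
$$a_s-b_s=q_s-\lambda b_s\le\max\{q_1,\ 0,\ 1-\lambda\beta\}=w.$$

According to which term attains the minimum in $b_s$, each row satisfies at least one of
$$a_s=a_1,\qquad a_s=b_s,\qquad b_s=\beta.\tag{6}$$
If $a_n>\max\{q_1,\beta\}$, neither of the first two terms of $\beta$ attains the minimum. Therefore
$$a_n>\max\{q_1,\beta\}\quad\Longrightarrow\quad w=\max\{q_1,\beta\}.\tag{7}$$

**The signals.** The interval $[0,a_1]$ reveals $1$ and $[a_n,c_n]$ reveals $0$. Cut $(a_1,a_n)$ at all the points $a_s,b_s,c_s$, and call the pieces *middle intervals*. Discard intervals of length zero, and let $v^1,v^2,\dots$ be the columns from left to right.

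By (6), each row $1<s<n$ contributes at most two cut points in $(a_1,a_n)$. Rows $1$ and $n$ can contribute only $w$ and $\beta$. If both lie in $(a_1,a_n)$, they coincide by (7). So there are at most $2n-3$ cut points and at most $2n$ columns.

On a middle interval, row $1$ has color $0$ and row $n$ has color $1$. There are two kinds of middle interval.

- *Left intervals* lie in $(q_1,\beta)$. Here every row of color $1$ is wide, by (6). Every row of color $0$ is narrow, because $c_s\ge w\ge\beta$.
- *Right intervals* lie in $(\max\{q_1,\beta\},a_n)$. Here every row of color $1$ has $b_s=\beta$, by (6), so it stays narrow up to $c_n$. Every wide row has color $0$ and stays wide up to $c_n$. Row $1$ is wide, by (7).

In both cases the pattern has a wide row and a narrow row.

**Claim.** If $(\tilde v^t)$ is a private structure with $\Pi\tilde v^t=\Pi v^t$ for all $t$, then $\tilde v^t=v^t$ for all $t$.

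We use induction on $t$. Suppose that the earlier columns agree, and let $\rho=\sum_{t'\ge t}v^{t'}$. Both $\tilde v^t$ and $\rho-\tilde v^t$ lie in $\mathcal K$. Write $\tilde x_s=x_s(\tilde v^t)$ and $\tilde L=L(\tilde v^t)$.

*The column that reveals $1$.* All rows of $\tilde v^t$ have color $1$, so $\tilde x_s\le q_s$. Privacy gives $\tilde x_s\le\lambda q_1$. Privacy of the remainder gives $1-\tilde x_s\ge(1-q_1)/\lambda$. Together these say
$$\tilde x_s\le q_1+(\lambda-1)h_s,\qquad h_s=\min\Big\{\frac{q_s-q_1}{\lambda-1},\ q_1,\ \frac{1-q_1}\lambda\Big\}.$$
The number $q_s/\lambda$ is a convex combination of the first two terms of $h_s$, and $1/(1+\lambda)$ is a convex combination of the last two. Since $q_n\ge q_s$, every term in the definitions of $b_s$ and $\beta$ is at least $h_s$. Hence
$$x_s(v^t)=q_1+(\lambda-1)\min\{b_s,q_1\}\ge\tilde x_s.$$
The two columns have the same image under $\Pi$, so equality holds in every row.

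*A middle column.* Write $v^t=\ell e$, where $\ell$ is the length of the interval and $e$ is its pattern. Let $I_y$ be the set of rows of color $y$ in $e$. We show that
$$\tilde x_s\le\tilde L\,x_s(e)\ \ (s\in I_1),\qquad\tilde x_s\ge\tilde L\,x_s(e)\ \ (s\in I_0).\tag{8}$$
For a left interval, this is just $\tilde L\le\tilde x_s\le\lambda\tilde L$.

For a right interval, take a wide row $s$ and a row $s'\in I_1$. Then $x_s(\rho)=\lambda x_{s'}(\rho)$. Both $\tilde v^t$ and $\rho-\tilde v^t$ satisfy $x_s\le\lambda x_{s'}$, so both satisfy it with equality. Hence $\tilde x_s=\lambda\tilde L$ and $\tilde x_{s'}=\tilde L$. For the narrow rows of $I_0$, (8) is immediate.

The remainder $\rho$ has no mass of color $1$ in the rows $I_0$, so neither does $\tilde v^t$. By (8),
$$\ell(\Pi e)_1=(\Pi\tilde v^t)_1\le\tilde L(\Pi e)_1,\qquad\ell(\Pi e)_0=(\Pi\tilde v^t)_0\ge\tilde L(\Pi e)_0.$$
Thus $\tilde L=\ell$ and both inequalities are tight, which forces $\tilde v^t=\ell e$.

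*The column that reveals $0$.* It is last, so it equals $\rho$ in both structures. This proves the claim.

**Optimality.** Let a finite private structure $(\hat v^k)$ dominate $(v^t)$ through a kernel $G$. The claim gives $v^t=\sum_kG(t|k)\hat v^k$.

Suppose that $G(t|k)>0$. Then $\hat v^k$ has the colors of $v^t$. If $v^t$ is a middle column, $\hat v^k$ also satisfies $x_s=\lambda x_{s'}$ for each wide row $s$ and narrow row $s'$ of $v^t$, so it is a multiple of $v^t$. In every case $\pi(\hat v^k)=\pi(v^t)$, and the structures are equivalent. So $(v^t)$ is optimal.

Its middle columns have distinct patterns. By Theorem 4.1 and Lemma 4.1, their posteriors are distinct, so $(v^t)$ is $W(b^+)$ itself. ∎

## F Proof of Theorem 5.2

A universally optimal structure is equivalent to every optimal one. In particular it is equivalent to $W(b^+)$, which proves the last statement.

**Sufficiency.** Under (i), release $Y$. This includes the case $q_1=q_n$.

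Now suppose that the $q_s$ take exactly two values, and let $W(b)$ be optimal. Admissibility forces rows with equal $q_s$ to have equal $b_s$, so $b_s\in\{0,b_n\}$. It also gives
$$a_1\le a_n,\qquad b_n\le a_n,\qquad a_1\le c_1,\qquad b_n\le c_1.$$
These say that $b_n$ is at most each of the four terms of $\beta$.

If $b_n<\beta$, all four inequalities are strict. Then $(\max\{a_1,b_n\},\min\{a_n,c_1\})$ is a nonempty interval on which both colors occur and all rows are narrow. By Lemma 4.1(b), its column fits no regular point. This contradicts Theorem 4.1, applied to the equivalent structure that reports the interval containing $\tau$.

So $b_n=\beta$, and by Theorem 4.2 there is only one reduced optimal structure. By Lemma 3.1(c), it is universally optimal.

**Necessity.** Suppose that (i) and (ii) both fail. The two inequalities in (i) say that the first term of $\beta$ is at most the second and the third. Hence $\beta<(q_n-q_1)/(\lambda-1)$. Pick $s$ with $q_1<q_s<q_n$, and put
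$$A=\min\Big\{\frac{q_s-q_1}{\lambda-1},\frac{q_s}\lambda\Big\},\qquad A'=\min\Big\{\frac{q_n-q_s}{\lambda-1},\frac{1-q_s}\lambda\Big\}.$$
The numbers $A$, $A'$ and $\beta$ are positive. The sum $A+A'$ is one of
$$\frac{q_n-q_1}{\lambda-1},\qquad\frac{q_s-q_1}{\lambda-1}+\frac{1-q_s}\lambda,\qquad\frac{q_s}\lambda+\frac{q_n-q_s}{\lambda-1},\qquad\frac1\lambda.$$
The first exceeds $\beta$. The others exceed $(1-q_1)/\lambda$, $q_n/\lambda$ and $1/(1+\lambda)$ respectively, so they also exceed $\beta$. Therefore $\min\{A,\beta\}+\min\{A',\beta\}>\beta$, that is, $b^+_s>b^-_s$.

In both $W(b^+)$ and $W(b^-)$, the interval $[0,a_1]$ and every middle interval have a row that is narrow throughout. So $a_s$ is the sum of $L(v^t)$ over the columns in which row $s$ has color $1$. The two values of $a_s$ differ, so the two structures have different columns. By Corollary 4.1(b), they are inequivalent. Both are optimal, so no universally optimal structure exists. ∎

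## G Proof of the lower bound in Theorem 6.1

Put $\beta=1/(1+\lambda)$ and choose $0=b_1<a_1<b_2<\dots<b_n=\beta$. Set $c_s=b_s+\beta$ for all $s$ and $a_s=b_s$ for $1<s<n$. Choose $a_n\in(c_{n-1},c_n)$, and let $q_s=a_s+(\lambda-1)b_s$.

Substitution shows that $\beta$ agrees with its definition in §5.1 and that $b=b^+$. There are $2n-1$ distinct transition points in $(0,c_n)$. By Appendix E, $W(b)$ is optimal and has $2n$ columns.

Take prices and points $r^1,\dots,r^{2n}$ from Theorem 4.1, and let $u(\pi)=\max_tr^t\cdot\pi$. A finite private structure $(\hat v^k)$ has expected utility
$$\langle\alpha,q\rangle+\sum_k\max_tD_{r^t}(\hat v^k)\le\langle\alpha,q\rangle.$$
The structure $W(b)$ attains this bound. So in every finite maximizer, each column fits some $r^t$.

Rows $2,\dots,n$ have phase $0$ at $r^2$, and hence at $r^1$ by Lemma 4.2. This forces $g_1(r^1)<0$, so no surplus vanishes at $r^1$. Symmetrically, none vanishes at $r^{2n}$. Each column of a finite maximizer is therefore a multiple of one of the $2n$ patterns $e(r^t)$.

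Lay these patterns out in order, with lengths equal to their total multiples in the maximizer. This gives transition points $b'_s,a'_s,c'_s$ that satisfy (4) with $\Lambda=c'_n$, together with
$$b'_1=0,\qquad b'_n=c'_1,\qquad a'_s=b'_s\ \ (1<s<n).$$
These equations force $b'_n=\beta$, and $b'_s=q_s/\lambda$ for $1<s<n$. So all transition points are the original ones, and all $2n$ patterns have positive weight. Every maximizer therefore has at least $2n$ signals. ∎
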